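# An unsynchronized mode at a resonance of bipartite oscillator networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two populations of $N$ Kuramoto–Sakaguchi oscillators, coupled only to each other with strength $K$, have a mode in which both synchronize and a mode in which one does. We prove that there is a third mode, in which neither does, although incoherence is unstable in the Ott–Antonsen equations. It occurs in a small parameter region next to phase lag $\alpha=\pi/2$ and frequency mismatch $\Delta=K/\sqrt3$. There, for every $N\ge5$, uniformly random initial phases remain unsynchronized forever with positive probability. In a window of width $1/N$ we compute the probability that the order parameters never outgrow their finite-size level, in the limit of large $N$ followed by weak instability. It is an explicit function with values arbitrarily close to one. These solutions are confined by invariant tori of a volume-preserving flow. For $\Delta>2K\tan\alpha$ the mode has probability zero, for every $N\ge2$.

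---

Identical phase oscillators driven by a common sinusoidal field have few possible fates. A single population typically synchronizes if its coupling is attractive, and loses its mean field if the coupling is repulsive [1].

Two populations that drive only each other can do more. Pomés, Pietras and Montbrió [2], motivated by excitatory–inhibitory circuits, studied the bipartite Kuramoto–Sakaguchi model

$$\dot\theta_j^\sigma=\omega_\sigma-\frac KN\sum_{k=1}^N\sin(\theta_j^\sigma-\theta_k^{\sigma'}-\alpha),\qquad j=1,\dots,N.\tag{1}$$

Here $\sigma\in\{A,B\}$, the other population is $\sigma'$, and $\Delta=\omega_A-\omega_B>0$. They found a synchronized (S) state and a partially synchronized (PS) state, in which only $A$ forms a cluster. Must at least one population synchronize? The Ott–Antonsen (OA) equations [3] suggest so. Their incoherent state has growth rate $\frac12|\mathrm{Re}\sqrt{K^2e^{2i\alpha}-\Delta^2}|$, which is positive whenever $0<\alpha<\pi/2$.

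Earlier work has traced persistent asynchrony to reversibility [4] or to neutral coupling, which preserves ordinary phase volume [1,5] and here means $\alpha=\pi/2$. First integrals, and the coexistence of conservative and dissipative motion, are known for two pairs of oscillators with equal frequencies [6]. For larger bipartite networks, Thibeault *et al.* [7] found constants of motion beyond the usual cross-ratios, under conditions that require $\alpha=0$ or $\pi/2$ in Eq. (1). To our knowledge, no positive-measure set of solutions with both populations unsynchronized has been found for $\Delta>0$ and $0<\alpha<\pi/2$.

Here we construct such sets and compute their probability near a resonance. Random initial phases carry a second harmonic of size $N^{-1/2}$, which is absent on the OA manifold. At $\Delta=K/\sqrt3$ it couples the growing perturbation of incoherence to the decaying one, and this can stop the instability permanently.

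Throughout, $0<\alpha<\pi/2$, and time is scaled so that $K=1$. We write $Z_n^\sigma=N^{-1}\sum_je^{in\theta_j^\sigma}$, $z_\sigma=Z_1^\sigma$ and $r_\sigma=|z_\sigma|$.

*Unsynchronized (U) states.—* A solution is a *U-state* if the distance between any two oscillators of the same population is bounded away from zero for $t\ge0$. Probabilities refer to independent, uniform initial phases. Near the resonance we use the parameters $\delta,\Gamma>0$ defined by

$$\Delta=\frac{1-\delta}{\sqrt3},\qquad \alpha=\frac\pi2-\Gamma\delta.\tag{2}$$

Let $P_N(\delta,\Gamma)$ be the probability of a U-state that also satisfies $r_A^2+r_B^2<4\delta$ for all $t\ge0$.

**Theorem.**

(i) *If $N\ge2$ and $\Delta>2\tan\alpha$, U-states have probability zero.*

(ii) *There are constants $\Gamma_0,p>0$ such that $P_N(\delta,\Gamma)>0$ whenever $N\ge5$, $0<\Gamma<\Gamma_0$ and $0<\delta<\Gamma^p$.*

(iii) *For every $x>0$,*

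$$\lim_{\Gamma\to0}\ \limsup_{N\to\infty}\left|P_N\!\left(\frac{x}{8N},\Gamma\right)-\Pi(x)\right|=0,\qquad \Pi(x)=1-(2x-4)e^{-x/2}-(x+5)e^{-x}.\tag{3}$$

For example, $\Pi(20)>0.998$. For a small fixed $\Gamma$ and every large $N$, the network with $\delta=5/(2N)$ therefore never synchronizes, with probability above 99%. These parameters lie in the region where PS is the only attractor of the phase diagram in Ref. [2].

*An exact clock and an invariant volume.—* Put $u_j^\sigma=e^{i(\theta_j^\sigma-\alpha)}\bar z_{\sigma'}$, so that $\dot\theta_j^\sigma=\omega_\sigma-\mathrm{Im}\,u_j^\sigma$. Within one population,

$$\frac{d}{dt}\log|e^{i\theta_j}-e^{i\theta_k}|=-\tfrac12\mathrm{Re}(u_j+u_k).$$

Let $S_\sigma$ be the mean of these logarithms over all pairs $j\ne k$, and let $\Theta_\sigma$ be the mean of the unwrapped phases. Then

$$\dot S_\sigma+i(\dot\Theta_\sigma-\omega_\sigma)=-e^{-i\alpha}z_\sigma\bar z_{\sigma'}.\tag{4}$$

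Subtracting the two equations shows that the network contains a uniformly rotating angle:

$$s=\Theta_A-\Theta_B-(S_A-S_B)\cot\alpha+\text{const},\qquad \dot s=\Delta.\tag{5}$$

A related identity for a single population appears in Ref. [8].

The divergence of Eq. (1) is $-\sum_{\sigma,j}\mathrm{Re}\,u_j^\sigma=N(\dot S_A+\dot S_B)$. Hence the measure

$$d\mu=e^{-N(S_A+S_B)}\,d\theta$$

is invariant. It is finite on every set where the distances within both populations are bounded below. By Poincaré's theorem, almost every U-state is recurrent, which explains why a list of attractors misses them.

In a U-state, $S_A$ and $S_B$ are bounded. By Eq. (4), so are $\int_0^t z_A\bar z_B\,dt$ and $\Theta_\sigma-\omega_\sigma t$. Oscillators of one population cannot overtake each other, so each keeps exactly its natural mean frequency.

*Absence of U-states at large mismatch.—* We prove (i). Suppose U-states have positive probability. Then for some $c>0$, the solutions whose distances within both populations always remain at least $c$ form a compact, forward-invariant set of positive finite $\mu$-measure. The normalized restriction of $\mu$ to this set is invariant. Denote its expectation by $\mathbb E$; time derivatives of smooth functions have zero expectation.

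For a quantity $f_j^\sigma$, write $[f]=\mathbb E\,N^{-1}\sum_{\sigma,j}f_j^\sigma$ and $\|f\|^2=[|f|^2]$. In particular, $\|u\|^2=\mathbb E(r_A^2+r_B^2)>0$.

Equation (4) gives $\mathbb E\,\mathrm{Im}(z_A\bar z_B)=0$. Differentiating $\mathrm{Re}(z_A\bar z_B)$ then yields

$$\cos\alpha\,\|\mathrm{Im}\,u\|^2+\sin\alpha\,[\mathrm{Re}\,u\ \mathrm{Im}\,u]=0.\tag{6}$$

By Cauchy–Schwarz, $\|\mathrm{Im}\,u\|\le\|u\|\sin\alpha$. Next, let

$$R=e^{-i\alpha}Z_2^A\bar z_B^{\,2}+e^{i\alpha}\bar Z_2^Bz_A^2 .$$

Equation (6) gives $\mathbb E\,\mathrm{Re}\,R=[\mathrm{Re}(e^{i\alpha}u^2)]=\|u\|^2\cos\alpha$. If $q_\sigma$ is the root mean square of $\mathrm{Im}\,u_j^\sigma$ over $j$, then $|\dot Z_n^\sigma-in\omega_\sigma Z_n^\sigma|\le nq_\sigma$. It follows that

$$|\dot R-2i\Delta R|\le2(r_A+r_B)(q_A+q_B).$$

Taking expectations,

$$2\Delta\|u\|^2\cos\alpha\le4\|u\|\,\|\mathrm{Im}\,u\|\le4\|u\|^2\sin\alpha .$$

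Thus $\Delta\le2\tan\alpha$, which proves (i).

*Watanabe–Strogatz equations.—* Each population moves by Möbius maps [1,9]. Take constants $|c_j^\sigma|=1$ with $\sum_jc_j^\sigma=0$, and let $\zeta_n^\sigma=N^{-1}\sum_j(c_j^\sigma)^n$. Then

$$e^{i\theta_j^\sigma}=e^{i\psi_\sigma}\frac{c_j^\sigma+\xi_\sigma}{1+\bar\xi_\sigma c_j^\sigma},\qquad|\xi_\sigma|<1,\tag{7}$$

solves Eq. (1), provided that

$$\dot\xi_\sigma=\tfrac12(1-|\xi_\sigma|^2)G_\sigma,\qquad\dot\psi_\sigma=\omega_\sigma+\mathrm{Im}(G_\sigma\bar\xi_\sigma),\qquad G_\sigma=e^{i(\alpha-\psi_\sigma)}z_{\sigma'}.\tag{8}$$

The mean fields are

$$z_\sigma=e^{i\psi_\sigma}\Big[\xi_\sigma+(1-|\xi_\sigma|^2)\sum_{n\ge2}\zeta_n^\sigma(-\bar\xi_\sigma)^{n-1}\Big].$$

The divergence of Eqs. (8) is $-2\sum_\sigma\mathrm{Re}(G_\sigma\bar\xi_\sigma)$, so they preserve the density $\prod_\sigma(1-|\xi_\sigma|^2)^{-2}$.

By Eq. (7), $S_\sigma+i(\Theta_\sigma-\psi_\sigma)$ differs by a constant from

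$$\ell_\sigma=\log(1-|\xi_\sigma|^2)+2\sum_{n\ge2}\zeta_n^\sigma(-\bar\xi_\sigma)^n/n .$$

We may therefore normalize the clock as

$$s=\psi_A-\psi_B+\mathrm{Im}(\ell_A-\ell_B)-\cot\alpha\ \mathrm{Re}(\ell_A-\ell_B).$$

The variables $(\xi_A,\xi_B,s)$ obey a closed five-dimensional system with the same invariant density.

From now on we assume Eq. (2) with $\Gamma\le1$, and put $\rho=2\sqrt\delta$. Given a constant $L$, call a configuration *admissible* if $|Z_n^\sigma|\le L\rho$ for $1\le n\le4$. Constants in the estimates may depend on $L$ and on specified compact sets, but never on $N$.

For small $\rho$, an admissible configuration has the form (7). Indeed, with $\Xi=e^{i\psi}\xi$, the condition $\sum_jc_j=0$ reads

$$\Xi=(1-|\Xi|^2)\sum_{n\ge1}\bar\Xi^{\,n-1}Z_n.\tag{9}$$

The contraction principle gives a solution $\Xi=z+O(\rho^2)$. Inverting Eq. (7) then gives $e^{2i\psi}\zeta_2=Z_2+O(\rho^2)$ and $\zeta_3,\zeta_4=O(\rho)$. We choose the initial $\psi_\sigma$ so that

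$$\zeta_2^A=\rho a,\qquad\zeta_2^B=\rho b,\qquad a,b\ge0 .$$

*Resonant amplitude equations.—* Set $X=e^{is/2}\xi_A/\rho$ and $Y=e^{-is/2}\xi_B/\rho$, with $s$ taken modulo $4\pi$. For bounded $X,Y$ we have $\psi_A-\psi_B=s+O(\rho^3)$. Equations (8) become

$$\dot X=\frac{i\Delta}2X+\frac{e^{i\alpha}}2\Big[Y-\rho b\,e^{-is}\bar Y+\rho\zeta_3^Be^{-3is/2}\bar Y^2-\rho^2|X|^2Y\Big]+O(\rho^3).$$

The equation for $Y$ follows by exchanging $X\leftrightarrow Y$, $a\leftrightarrow b$, $A\leftrightarrow B$ and reversing the signs of $\Delta$ and $s$.

At leading order the frequencies are $\pm\frac12\sqrt{1+\Delta^2}$. They equal $\pm\Delta$ precisely when $\Delta=1/\sqrt3$. Accordingly, we write

$$X=\tfrac{\sqrt3}2e^{is}v_1-\tfrac12e^{-is}v_2,\qquad Y=\tfrac12e^{is}v_1+\tfrac{\sqrt3}2e^{-is}v_2 .$$

Then $\dot v=-\frac{i\rho}8\sum_nB_ne^{ins}\bar v+O(\rho^2)$, where the nonzero matrices are

$$B_1=\begin{pmatrix}0&-a\\3a&-\sqrt3b\end{pmatrix},\quad B_{-1}=\begin{pmatrix}\sqrt3a&3b\\-b&0\end{pmatrix},\quad B_3=\begin{pmatrix}0&0\\0&-\sqrt3a\end{pmatrix},\quad B_{-3}=\begin{pmatrix}\sqrt3b&0\\0&0\end{pmatrix}.$$

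The substitution $v\mapsto v-\rho\sum_nB_ne^{ins}\bar v/(8n\Delta)$ removes the term of order $\rho$. A second periodic substitution, $O(\rho^2)$-close to the identity, replaces the terms of order $\rho^2$ by their means over $s$. Let $J=\mathrm{diag}(1,-1)$. In units of $\sqrt3\rho^2/16$, these means are as follows.

- The difference $\Delta-1/\sqrt3$ contributes $iJv$.
- The difference $e^{i\alpha}-i$ contributes $\Gamma Jv$.
- The cubic terms contribute $2i(-|v_1|^2v_1,\ |v_2|^2v_2)$.
- The terms with $\zeta_3$ have half-integer frequencies and contribute nothing.
- The first substitution contributes
$$\frac i4\sum_n\frac{B_n^2}{n}\,v=\frac i2\begin{pmatrix}b^2-3a^2&-\sqrt3ab\\-\sqrt3ab&3b^2-a^2\end{pmatrix}v .$$

Let a prime denote differentiation with respect to $\tau=\sqrt3\rho^2t/16$. Put $E=|v_1|^2+|v_2|^2$ and $M=|v_1|^2-|v_2|^2$. We obtain

$$v'=i(\nu-M)v+i\begin{pmatrix}d-E&-g\\-g&E-d\end{pmatrix}v+\Gamma Jv+O(\rho),\tag{10}$$

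$$\nu=b^2-a^2,\qquad d=1-\tfrac12(a^2+b^2),\qquad g=\tfrac{\sqrt3}2ab .$$

The remainder is periodic in $s$, and

$$r_A^2+r_B^2=4\delta\,[E+O(\rho)].\tag{11}$$

Without its remainder, Eq. (10) is divergence-free. It describes a nonlinear dimer with balanced gain and loss, similar to those studied in optics [10]. The gain $\Gamma$ is the OA instability. The coupling $g$ vanishes on the OA manifold.

*Confinement at weak gain.—* Assume $a,b>0$, and omit the remainder for now. The real matrix in Eq. (10) has eigenvalues $\pm W$, where $W=\sqrt{(d-E)^2+g^2}$, and orthonormal real eigenvectors $e_\pm(E)$. Write

$$v=\sum_\pm\sqrt{I_\pm}\,e^{i\varphi_\pm}e_\pm(E),\qquad E=I_++I_-,\qquad\varphi=\varphi_+-\varphi_- .$$

The change of basis is a rotation on each sphere, so the invariant volume is $dI_+dI_-d\varphi_+d\varphi_-$. With $\kappa=e_+\cdot Je_+=(d-E)/W$ and $\tilde\kappa=e_+\cdot Je_-$,

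$$M=\kappa(I_+-I_-)+2\tilde\kappa\sqrt{I_+I_-}\cos\varphi .$$

Add $\tilde\kappa\sqrt{I_+I_-}\sin\varphi/W$ to both angles, which changes neither $\varphi$ nor the volume. The equations take the form

$$I_\pm'=O(\Gamma),\qquad\varphi_\pm'=\nu\pm W-\kappa(I_+-I_-)+O(\Gamma).\tag{12}$$

They depend on the angles only through $\varphi$, whose unperturbed frequency is $2W\ge2g$. Averaging over $\varphi$ therefore involves no small divisors.

We have $E'=2\Gamma M$, and differentiating $I_+=|e_+\cdot v|^2$ gives

$$I_+'=2\Gamma\kappa I_++2\big(\Gamma\tilde\kappa+E'\,e_-\cdot\partial_Ee_+\big)\sqrt{I_+I_-}\cos\varphi .$$

Since $\partial_E\kappa=2\tilde\kappa\,e_-\cdot\partial_Ee_+$, the averaged equations are

$$I_+'=2\Gamma\frac{\partial h}{\partial I_-},\qquad I_-'=-2\Gamma\frac{\partial h}{\partial I_+},\qquad h=\frac{I_+I_-\,(d-E)}{\sqrt{(d-E)^2+g^2}}.\tag{13}$$

The sign of $h$ decides the outcome.

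If $h<0$, both $\kappa$ and $\partial_E\kappa$ are negative. Then $I_+$ decreases and $I_-'\ge2\Gamma|h|/I_+$, so $E$ grows without bound.

The set $h>0$ is the triangle $I_\pm>0$, $E<d$. There $\log h$ is strictly concave and tends to $-\infty$ at the boundary. The triangle is therefore filled by closed orbits around a single center.

To make this confinement permanent, we need to vary three frequencies independently. Let $T/\Gamma$ be the period of the orbit at level $h$, and let $\overline W$ be the mean of $W$ along it. The mean of $\kappa(I_+-I_-)=E'/(2\Gamma)$ vanishes, so the leading-order frequencies are $\nu\pm\overline W$ and $2\pi\Gamma/T$.

**Lemma 1.** *The map $(a,b,h)\mapsto(\nu,\overline W,1/T)$ has nonzero Jacobian almost everywhere on its domain $a,b,d>0$, $0<h<\max h$.*

*Proof.* The map is analytic and its domain is connected. By Sard's theorem, it suffices to show that its image has interior.

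The corners are the only equilibria on the boundary of the triangle. They are saddles, with rates $2\Gamma d/\sqrt{d^2+g^2}$ at the origin and $2\Gamma d/g$ at the other two corners. The corresponding values of $W$ are $\sqrt{d^2+g^2}$ and $g$. As $h\to0$, the time spent near a corner is $|\log h|$ divided by its rate, up to a bounded error. Hence, locally uniformly in $(a,b)$,

$$1/T\to0,\qquad\overline W\to W_0=\frac{d^2+3g^2}{\sqrt{d^2+g^2}+2g}.$$

Along the diagonal $0<a=b<1$ we have $\nu=0$, while $W_0$ goes from $1$ to $\sqrt3/2$. So $(\nu,W_0)$ are coordinates near some point of the diagonal.

Take a small closed square $Q$ in these coordinates. For small $h_0$, the difference $|\overline W-W_0|$ on $Q\times[0,h_0]$ is less than a quarter of the side of $Q$. The function $1/T$ vanishes on the bottom face and is bounded below by a positive constant on the top face. By the Poincaré–Miranda theorem, the image contains an open box. ∎

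*Existence of U-states.—* An invariant four-torus can enclose a region of a five-dimensional flow. Such tori are known to persist in many volume-preserving systems [11,12]; the closest setting is the double Hopf singularity of Braaksma and Broer [11]. We need the following quantitative version, proved in the Supplemental Material. Here $D[r]$ denotes the complex $r$-neighborhood of $D$. We use the $\ell^1$ norm for integer vectors and maximum norms otherwise.

**Lemma 2.** *Let $\eta>0$ be below an absolute constant. Let $\Omega\in\mathbb R$, and let $D\subset\mathbb R^3$ be compact, with*

$$|k\cdot(\beta,\Omega)|\ge\eta|k|^{-5}\qquad(\beta\in D,\ k\in\mathbb Z^4\setminus\{0\}).\tag{14}$$

*On $\mathbb T^4\times(-1,1)$ consider*

$$(\vartheta',y')=(\beta,\Omega,0)+F(\vartheta,y,\beta),\qquad F=(f,0,q).$$

*Suppose $F$ is real for real arguments, and is holomorphic with $|F|\le\eta^{100}$ for $|\mathrm{Im}\,\vartheta|<\eta$, $|y|<1$, $\beta\in D[\eta^{50}]$. Suppose also that for each real $\beta$ there is a smooth positive invariant density with zero flux through $y=0$. Then there is an invariant $C^1$ graph over $\mathbb T^4$ for a set of real $\beta\in D[\eta^{50}]$ of measure at least $(1-\eta)|D|$.*

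Describe an admissible initial configuration by its *data*

$$w=(z_A,z_B,Z_2^A,Z_2^B)/\rho\in\mathbb C^4 .$$

Up to errors $O(\rho)$, we have $a=|w_3|$ and $b=|w_4|$, and $v(0)$ is a unitary image of $(w_1,w_2)$. The unitary map can be chosen continuously in $(w_3,w_4)$ wherever $\mathrm{Re}\,w_3\,\mathrm{Re}\,w_4\ne0$. Neglecting the errors, Eq. (13) thus defines a continuous function $h(w)$ there.

Call $w$ *regular* if $\mathrm{Re}\,w_3\,\mathrm{Re}\,w_4\ne0$ and $h(w)\ne0$. Regular data form an open set of full measure. Among them, $h(w)>0$ means $E<d$, that is,

$$2r_A^2+2r_B^2+|Z_2^A|^2+|Z_2^B|^2<8\delta.\tag{15}$$

To vary $a$ and $b$, we deform the initial configuration $\theta$ into $\theta^\lambda$:

$$\theta_j^\sigma\mapsto\theta_j^\sigma-\rho\lambda_\sigma\sin2\theta_j^\sigma,\qquad\lambda=(\lambda_A,\lambda_B).$$

**Proposition.** *Fix $L,\epsilon>0$ and a compact set $\mathcal C$ of regular data with $h>0$. There are $\lambda_0\in(0,\epsilon)$ and $\Gamma_0>0$, independent of $N$, with the following property. Let $\Gamma<\Gamma_0$ and $\rho\le\Gamma^{405}$. Let $\theta$ be admissible, with data in $\mathcal C$ and distinct phases in each population. Then for all but a fraction $\epsilon$ of $\lambda\in[0,\lambda_0]^2$, the solution starting at $\theta^\lambda$ is a U-state with $r_A^2+r_B^2<4\delta$ at all times.*

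*Proof. Step 1: parameters.* The deformation changes $Z_n$ by $\frac n2\rho\lambda(Z_{n-2}-Z_{n+2})+O(\rho^2)$. It preserves admissibility, with a larger $L$, and adds $(0,0,\lambda_A,\lambda_B)+O(\rho)$ to $w$.

For complex $\lambda$, the moments of order $\pm n$ are holomorphic and bounded by $e^{n\rho|\lambda|}$. Treat conjugate variables as independent. The derivation from Eq. (9) to Eq. (10) then holds with holomorphic remainders, on complex neighborhoods that do not depend on $N$ or $\rho$.

Since $a=|w_3+\lambda_A|+O(\rho)$ for real $\lambda$ and $\mathrm{Re}\,w_3\ne0$, and likewise for $b$, we may use $(a,b)$ in place of $\lambda$ on a fixed neighborhood of $\lambda=0$.

Choose $h_1>0$ with $h>4h_1$ on $\mathcal C$. Choose $\lambda_0$ so small that $[0,\lambda_0]^2$ lies well inside that neighborhood and all deformed data have $h>3h_1$. The resulting triples $(a,b,h_*)$ with $h_*\in[h_1,2h_1]$ lie in a fixed compact subset of the domain of Lemma 1. Cover all but an arbitrarily small part of this subset by finitely many small boxes, near each of which the map of Lemma 1 is a diffeomorphism. We work in one box at a time.

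*Step 2: an integrable approximation.* Apply 404 steps of averaging over $\varphi$ to Eqs. (12). This is an analytic change of variables, $O(\Gamma)$-close to the identity, on a neighborhood of $\{h\ge h_1/2\}$. It makes the equations independent of the angles up to $O(\Gamma^{405})$.

Let $m=1+O(\Gamma)$ be the transformed invariant density of the dimer, and let $\langle\cdot\rangle$ denote the angular mean. The planar field $\langle mI'\rangle$ is exactly divergence-free on a convex domain. It therefore equals $2\Gamma(\partial_{I_-}h_\Gamma,-\partial_{I_+}h_\Gamma)$ for some $h_\Gamma=h+O(\Gamma)$. Moreover,

$$I'=\langle mI'\rangle/\langle m\rangle+O(\Gamma^{405}).$$

Dropping these errors gives an angle-independent system with first integral $h_\Gamma$.

On its closed orbits in the $I$-plane, introduce a uniformly rotating angle $\vartheta_3$. Integrating the oscillating parts of $\varphi_\pm'$ gives uniformly rotating angles

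$$\vartheta_{1,2}=\varphi_\pm-\Gamma^{-1}\Psi_\pm(\vartheta_3,h_\Gamma,a,b),$$

where $\Psi_\pm$ are real analytic and uniformly bounded on a fixed complex neighborhood. The frequencies are

$$\beta(a,b,h_\Gamma)=\big(\nu+\overline W+O(\Gamma),\ \ \nu-\overline W+O(\Gamma),\ \ 2\pi\Gamma/T+O(\Gamma^2)\big).\tag{16}$$

If the imaginary parts of all arguments are $O(\Gamma^2)$, then $\mathrm{Im}\,\varphi_\pm=O(\Gamma)$, and the last change of variables has derivative $O(1/\Gamma)$. On this complex domain, the exact network equations differ from the integrable ones by

$$O(\Gamma^{404}+\rho/\Gamma)=O(\Gamma^{404}).$$

*Step 3: invariant tori.* Put $\eta=\Gamma^2$ and $h_\Gamma=h_*+\eta^{101}y$. Let $\vartheta_4=s/2$. By Eq. (5), it has an exactly constant frequency $\Omega\ge1$ in the time $\tau$.

By Lemma 1 and Eq. (16), we can use $\beta=\beta(a,b,h_*)$ as the parameter. Its inverse has derivative $O(1/\Gamma)$, so complex changes of $\beta$ by $\eta^{50}$ stay in the domain of Step 2. The exact equations now have the form required in Lemma 2, with $F=O(\eta^{101})$. They preserve the density found after Eqs. (8). The flux through $y=0$ vanishes, because that torus bounds a compact region of $(v,s)$-space.

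The image of the box in $\beta$-space is bounded and has measure of order $\Gamma$. Let $D$ be the part satisfying Eq. (14). The discarded part has measure $O(\eta\sum_k|k|^{-5})=O(\Gamma^2)$, uniformly in $\Omega$. The real $\eta^{50}$-neighborhood of the image adds only $O(\eta^{50})$. Lemma 2 therefore gives an invariant torus for all but a fraction $O(\Gamma)$ of the box.

By Fubini's theorem, for all but a fraction $\epsilon$ of $\lambda$ there is such a torus for some $h_*\in[h_1,2h_1]$. On it, $h=h_*+O(\Gamma)$. It encloses the initial point, so the solution remains in $h\ge h_1/2$ forever.

In that region $E<d$, and $d$ is bounded away from $1$. Equation (11) gives $r_A^2+r_B^2<4\delta$. Also $\xi_\sigma=O(\rho)$, so by Eq. (7) every distance within a population stays within a factor $1+O(\rho)$ of its initial value. ∎

To prove (ii), take $p=811$, so that $\rho\le\Gamma^{405}$ for small $\Gamma$. Let $\mathcal C$ be a small closed ball around a regular $w$ with $h(w)>0$. With $\chi_j=2\pi j/N$, put

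$$\theta_j^A=\chi_j+\rho\,\mathrm{Im}\big(2w_1e^{-i\chi_j}+w_3e^{-2i\chi_j}\big),$$

and define $\theta_j^B$ likewise from $(w_2,w_4)$. For $N\ge5$ the first four moments of the $\chi_j$ vanish. This configuration is therefore admissible, with $L$ independent of $N$, and has data $w+O(\rho)$.

The Proposition applies to every configuration in a neighborhood of it. By Fubini's theorem, its conclusion holds for one fixed $\lambda$ and a positive-measure set of configurations $\theta$. Since $\theta\mapsto\theta^\lambda$ is a diffeomorphism, $P_N>0$.

*Probability of U-states.—* To prove (iii), let $\delta=x/(8N)$, so that $N\rho^2=x/2$. For fixed $\Gamma$, the condition $\rho\le\Gamma^{405}$ holds for all large $N$.

Each $|Z_n^\sigma|^2$ has mean $1/N$, so admissibility fails with probability $O(L^{-2})$. By the central limit theorem, the components of $\sqrt N(z_A,z_B,Z_2^A,Z_2^B)$ tend to independent standard complex Gaussians. The probability of Eq. (15) therefore tends to

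$$\Pr(2\mathcal E_1+2\mathcal E_2+\mathcal E_3+\mathcal E_4<x),$$

where the $\mathcal E_j$ are independent exponential variables of mean one. This sum has Laplace transform $(1+2t)^{-2}(1+t)^{-2}$, and hence density $(x-4)e^{-x/2}+(x+4)e^{-x}$. Its distribution function is $\Pi(x)$.

For the lower bound, choose $\mathcal C$ with limiting probability at least $\Pi(x)-\epsilon$ and with boundary of measure zero. Apply the Proposition. Each deformed phase has density $1+O(\rho\lambda_0)$ relative to the uniform law. The law of $\theta^\lambda$ thus has relative entropy $O(N\rho^2\lambda_0^2)=O(\epsilon^2)$. By Pinsker's inequality, it is within $O(\epsilon)$ of the uniform law in total variation. Averaging over $\lambda$ gives, for all sufficiently small $\Gamma$,

$$\liminf_{N\to\infty}P_N\ge\Pi(x)-O(\epsilon)-O(L^{-2}).$$

For the upper bound, similarly choose a compact set of regular data with $h<0$ and limiting probability at least $1-\Pi(x)-\epsilon$. From these data, the solutions of Eqs. (13) reach $E\ge3$ in a time $\tau=O(1/\Gamma)$, while remaining in a compact subset of $I_\pm>0$. One averaging step and Gronwall's inequality show that the network follows them with error $O(\Gamma+\rho/\Gamma)$. It therefore reaches $E>2$, where $r_A^2+r_B^2>4\delta$ by Eq. (11). Hence

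$$\limsup_{N\to\infty}P_N\le\Pi(x)+\epsilon+O(L^{-2}).$$

Since $\epsilon$ and $L$ are arbitrary, Eq. (3) follows. This completes the proof of the Theorem.

*Conclusions.—* Besides its S and PS attractors, the bipartite Kuramoto–Sakaguchi model has a conservative mode in which every oscillator keeps its natural mean frequency. Near $\alpha=\pi/2$ and $\Delta=K/\sqrt3$, this mode can be the overwhelmingly likely outcome of random initial phases in arbitrarily large networks. In the limit (3), the single inequality (15) predicts whether the order parameters stay small forever. Because the window shrinks as $1/N$, the effect is invisible if one first takes the thermodynamic limit.

The constants in our proof are far from optimal, and we have not estimated the probability at moderate $N$. Nor have we proved that the escaping solutions end in S or PS. It remains open whether U-states have positive probability for $N\le4$, and how much of the region $\Delta\le2K\tan\alpha$ they occupy.

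## Supplemental Material: proof of Lemma 2

The argument is the classical KAM iteration. We treat the mean drift as in Siegel and Moser's proof of the twist theorem, and the frequencies as parameters as in Pöschel's lecture [13]. We show that one change of variables reproduces the hypotheses with $\eta_+=\eta^{5/4}$. All constants are absolute.

*Removing oscillations.—* Let $\langle F\rangle$ be the mean of $F$ over $\vartheta$, and let $F_\le$ be its Fourier truncation to $|k|\le\eta^{-2}$. For these nonzero $k$ and all $\beta\in D[\eta^{50}]$, Eq. (14) gives $|k\cdot(\beta,\Omega)|\ge\eta^{11}/2$. The equation

$$(\beta,\Omega)\cdot\partial_\vartheta V=F_\le-\langle F\rangle$$

therefore has a solution with $O(\eta^{-8})$ Fourier terms, each bounded by $2\eta^{89}$. Thus $V=O(\eta^{81})$.

On $|\mathrm{Im}\,\vartheta|<\eta/2$, $|y|<1/2$, Cauchy estimates give $\partial V=O(\eta^{80})$ and $\partial F=O(\eta^{99})$, where $\partial$ is the derivative in $(\vartheta,y)$. On the same domain, $F-F_\le=O(\eta^{180})$. The substitution $\mathrm{id}+V$ replaces $F$ by

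$$(1+\partial V)^{-1}\big[F\circ(\mathrm{id}+V)-F_\le+\langle F\rangle\big]=\langle F\rangle+O(\eta^{180}).$$

The fourth component remains zero.

*Bounding the drift.—* For real $\beta$, each new torus $y=\text{const}$ is homotopic to the old torus $y=0$, and so has zero flux. Hence $y'$ vanishes somewhere on it. This gives $\langle q\rangle=O(\eta^{180})$ for real $\beta$ and real $|y|<1/2$.

Now fix $\beta_*\in D$. On the polydisc $|y|\le\eta^{10}$, $|\beta-\beta_*|\le\eta^{60}$, the function $\langle q\rangle$ differs from its Taylor polynomial of degree seven by $O(\eta^{100+80})$. That polynomial is therefore $O(\eta^{180})$ at the real points of the polydisc. By equivalence of norms on polynomials of bounded degree, the same bound holds on the whole polydisc, and so it holds for $\langle q\rangle$.

*Rescaling.—* Set $y=\eta^{50}y_+$ and $\beta_+=\beta+\langle f\rangle(0,\beta)$. For $\beta_+\in D[\eta_+^{50}]$, the contraction principle gives an injective holomorphic inverse $\beta=\beta_++O(\eta^{100})$. It is real for real arguments and has Jacobian $1+O(\eta^{50})$.

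The new perturbation satisfies $f_+=O(\eta^{150})$ and $q_+=O(\eta^{130})$. Both are below $\eta_+^{100}=\eta^{125}$. The invariant density and the flux condition are inherited, so the step can be repeated.

*Convergence.—* Let $\eta_j$ be the successive values of $\eta$. The real parameters that survive $j$ steps form decreasing sets of measure at least

$$|D|\prod_{i<j}(1-C\eta_i^{50})\ge(1-\eta)|D| .$$

Fix a parameter in their intersection. The composed changes of variables have derivatives bounded by $2$. Let $\iota_j$ embed the torus $y_j=0$ in the original coordinates. Then $\iota_{j+1}-\iota_j=O(\eta_j^{81})$ on a strip of width $\eta_j/4$, so the $\iota_j$ converge in $C^1$. The limit is $C^1$-close to $\vartheta\mapsto(\vartheta,0)$, and its image is therefore a graph. The vector field is tangent to $\iota_j$ up to $O(\eta_j^{100})$, so this graph is invariant. ∎
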